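# Clique Inequalities Capture a Vanishing Fraction of the Star Bound on Random Adjacent Only Quadratic Minimum Spanning Tree Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The star reformulation of the Adjacent Only Quadratic Minimum Spanning Tree Problem (AQMSTP) has exponentially many variables. A compact formulation, which keeps the clique inequalities from its projection, gives almost the same bounds on random test instances. We prove that this agreement disappears as the number $n$ of vertices grows. For complete graphs with independent, continuous uniform costs on edges and on pairs of adjacent edges, the compact bound is, with high probability, a $\Theta(\log\log n/\log n)$ fraction of the star bound. We then determine which projection cuts are missing. Adding all cuts on at most $k\le\log^2 n$ edges gives the fraction $\Theta(\eta\log(2/\eta))$, where $\eta=\sqrt k/\log n$. Cuts on $o(\log^2 n)$ edges therefore do not suffice. In contrast, fewer than $n^2$ explicit cuts with coefficients $0,\pm1$, each on $O(\log^2 n)$ edges, recover the star bound up to a factor $1+o(1)$. We also obtain the asymptotic values of the star bound and of the optimum. The results extend to cost distributions that behave near zero like powers with exponent at least one.

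**Keywords:** quadratic spanning trees, star reformulation, projection cuts, probabilistic analysis

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ vertices. Each edge $e$ has a cost $c_e$, and each unordered pair $\{e,f\}$ of adjacent edges has a cost $w_{ef}$. AQMSTP, introduced by Assad and Xu [3], asks for a spanning tree whose edges and adjacent pairs have least total cost. We write OPT for that cost.

Pereira, Gendreau and da Cunha [16] reformulated the problem with one variable for every star of $G$. Pereira and da Cunha [15] studied the projection of that model onto the edge and pair variables. They selected two families of projection cuts, the main one being the clique inequalities, and obtained a formulation $F_{xy}$ with polynomially many variables. On 17 of the 20 random instances they tabulate, its bound equals the star bound after rounding up.

This raises two questions. Are the omitted projection cuts really irrelevant for random costs? If not, which of them matter?

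We answer both questions as $n\to\infty$, for the continuous counterpart of the instance generator in [15]. Suppose that all costs are independent, with $c_e$ uniform on $[0,a]$ and $w_{ef}$ uniform on $[0,b]$. The following values hold with probability tending to one.

| Problem | Value |
|---|---|
| $F_{xy}$, with or without the lifted inequalities of [15] | $\Theta(\sqrt n\,\log\log n/\log n)$ |
| $F_{xy}$ with all projection cuts on $o(\log^2 n)$ edges | $o(\sqrt n)$ |
| $F_{xy}$ with explicit cuts on $O(\log^2n)$ edges | $(1+o(1))\,(2/\mathrm e)\sqrt{abn}$ |
| Star relaxation | $(1+o(1))\,(2/\mathrm e)\sqrt{abn}$ |
| OPT | $(1+o(1))\,(2/\sqrt{\mathrm e})\sqrt{abn}$ |

The loss in the first row has a simple cause. Most vertices can be covered very cheaply by paths of length about $\log n/\log\log n$, and the expensive part is joining these paths. The clique inequalities allow them to be joined by a fractional point that imitates vertices of large degree while paying for only a sparse set of pairs.

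Section 2 recalls the formulations and earlier work. Section 3 states the model and the theorems. Sections 4 and 5 prove the lower and upper bounds, Section 6 combines them, and Section 7 concludes.

## 2 Literature Review

Let $\delta(v)$ be the set of edges at $v$, and let $X$ be the spanning tree polytope of $G$. Variables $x_e$ correspond to edges and variables $y_{ef}=y_{fe}$ to adjacent pairs. For $S\subseteq\delta(v)$, put $x(S)=\sum_{e\in S}x_e$ and $y(S)=\sum_{\{e,f\}\subseteq S}y_{ef}$. The cost of $(x,y)$ is $\sum c_ex_e+\sum w_{ef}y_{ef}$. We identify a formulation $F$ with its linear relaxation and denote its value by $z(F)$.

### 2.1 AQMSTP formulations

The star relaxation $F^{STAR}$ [16] chooses $x\in X$ and, for each vertex $v$, a probability distribution on the stars $H\subseteq\delta(v)$. It requires $\Pr(e\in H)=x_e$ and sets $y_{ef}=\Pr(e,f\in H)$. Equivalently, the restriction of $(x,y)$ to each $\delta(v)$ lies in the Boolean quadric polytope [14]. We call the valid inequalities of these $n$ polytopes *projection cuts*.

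Formulation $F_{xy}$ [15] consists of $x\in X$, $0\le y_{ef}\le\min\{x_e,x_f\}$ and the clique inequalities

$$x(S)-y(S)\le 1,\qquad S\subseteq\delta(v),\ v\in V.\tag{1}$$

Formulation $F^+_{xy}$ also contains the lifted inequalities

$$y_{ef}+y_{eg}\le x_e,\qquad \{e,f,g\}\text{ a triangle of }G.\tag{2}$$

For $k\ge2$, define $F_k$ by adding to $F_{xy}$ every projection cut that involves at most $k$ edges and their pairs. Inequalities (1) are kept for sets of all sizes. Define $F_k^+$ by adding (2) as well. Then $F_2=F_{xy}$, $F_2^+=F_{xy}^+$ and

$$z(F_2)\le z(F_3)\le\dots\le z(F_{n-1})=z(F^{STAR}).$$

One family of projection cuts will play a special role:

$$\sum_{f\in S}y_{gf}-y(S)\le x_g,\qquad g\in\delta(v),\ S\subseteq\delta(v)\setminus\{g\}.\tag{3}$$

These are among Padberg's cut inequalities [14]. They are valid because $j-\binom j2\le1$ for every integer $j\ge0$.

### 2.2 Other bounds and probabilistic results

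Later work on quadratic spanning trees includes complexity results [5], bounds from extended formulations [18] and semidefinite bounds [6]. To our knowledge, the size of the gap between $F_{xy}$ and $F^{STAR}$ has only been studied computationally.

For linear uniform costs on $[0,1]$, the optimum tends to $\zeta(3)$ [10]. Dyer, Frieze and McDiarmid [8] showed that certain linear programming bounds are weak for random quadratic assignment problems. The factor $1/\mathrm e$ in our star bound has the same origin as the threshold for paths and cycles of small mean weight, studied by Aldous [2] and by Mathieu and Wilson [12]. Our value of OPT is a weighted relative of the threshold for tight Hamilton cycles [7].

Section 5.1 uses the planting and resampling argument of Mossel, Niles-Weed, Sun and Zadik [13], which builds on [1]. It also uses the idea, familiar from linear programming decoding [19], of obtaining fractional solutions from integer structures with several copies of each vertex.

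## 3 Probabilistic study

### 3.1 Model and main results

All costs are independent and nonnegative. Edge costs share one law and pair costs share another. The laws do not depend on $n$, and as $t\downarrow0$,

$$\Pr(c_e\le t)\sim At^\alpha,\qquad \Pr(w_{ef}\le t)\sim Bt^\beta,\qquad A,B>0,\quad\alpha,\beta\ge1.\tag{4}$$

Define

$$\gamma=\alpha+\beta,\qquad K=AB\,\Gamma(\alpha+1)\Gamma(\beta+1),\qquad \mu=\frac{\gamma}{\mathrm e}(Kn)^{-1/\gamma}.$$

Uniform costs give $\gamma=2$ and $n\mu=(2/\mathrm e)\sqrt{abn}$. If $w_{ef}$ is the sum of two independent uniform entries of a cost matrix, then $\gamma=3$. We write *whp* for "with probability tending to one".

**Theorem 1.** *Assume (4). Let $k=k(n)$ satisfy $2\le k\le(\log n)^\gamma$, and put $\eta=k^{1/\gamma}/\log n$. Whp, both $z(F_k)$ and $z(F_k^+)$ are*

$$\Theta\big(\eta\log(2/\eta)\,n\mu\big).$$

*The implied constants depend only on the two laws.*

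**Theorem 2.** *Assume (4). Whp,*

$$z(F^{STAR})=(1+o(1))\,n\mu,\qquad \mathrm{OPT}=(\mathrm e^{1/\gamma}+o(1))\,n\mu .$$

*Moreover, let $\tau=(6/\gamma)\mu\log n$, and let $C$ be a sufficiently large constant. For each $v$ and each $g\in\delta(v)$ with $c_g\le\tau$, add to $F_{xy}$ the inequality (3) for*

$$S=\{f\in\delta(v)\setminus\{g\}: c_f\le\tau,\ w_{gf}\le\tau\},$$

*provided that $|S|<C(\log n)^\gamma$. Whp, the resulting bound is $(1+o(1))\,z(F^{STAR})$.*

**Corollary 1.** *Assume (4). Whp, $z(F_{xy})$ and $z(F^+_{xy})$ are a $\Theta(\log\log n/\log n)$ fraction of $z(F^{STAR})$. The ratio $z(F_k)/z(F^{STAR})$ tends in probability to $0$ if $k=o(\log^\gamma n)$, and to $1$ if $k\ge C\log^\gamma n$.*

### 3.2 Tools

Put $s=n^{-1/\gamma}$ and $\vartheta=\beta/\gamma\in(0,1)$. Then $\mu=\Theta(s)$, $s^\beta=n^{-\vartheta}$ and $s^\alpha=n^{\vartheta-1}$. The letter $C$ denotes constants independent of $n$ and $k$, and $n$ is always large. Besides Chernoff bounds, we use the following facts.

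**(T1)** By Karamata's theorem [9, XIII.5], as $\lambda\to\infty$,

$$L_c(\lambda):=\mathbb E\,\mathrm e^{-\lambda c_e}\sim A\Gamma(\alpha+1)\lambda^{-\alpha},\qquad L_w(\lambda):=\mathbb E\,\mathrm e^{-\lambda w_{ef}}\sim B\Gamma(\beta+1)\lambda^{-\beta}.$$

For fixed $R$ and $t\downarrow0$, the sum of $R$ edge costs and $R$ pair costs is at most $t$ with probability $\sim K^Rt^{\gamma R}/\Gamma(\gamma R+1)$.

**(T2)** (Tutte and Nash-Williams; see [17, Chapters 50–51].) A $2M$-edge-connected graph has $M$ edge-disjoint spanning trees. A vector $x'\ge0$ dominates a point of $X$ if, for every partition of $V$ into $r$ parts, the crossing edges have $x'$-weight at least $r-1$.

**(T3)** For fixed degree $d$, the pairing model is simple with probability bounded away from zero. Conditioned on this, it gives a uniform $d$-regular graph, which is whp $d$-connected if $d\ge3$ [4].

**(T4)** (Janson's inequality [11].) Let $Y$ count the members of a set family that are contained in a random set with independent elements. Suppose that, given the presence of any member, the expected number of present members meeting it, itself included, is at most $b$. Then $\Pr(Y=0)\le\exp(-\mathbb EY/b)$.

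**(T5)** (Splitting.) Take finitely many positive shares $a_i$ with sum one. A cost with distribution function $F$ is distributed as the minimum of independent copies with distribution functions $1-(1-F)^{a_i}$. Copy $i$ satisfies (4) with constants $a_iA$ and $a_iB$.

For a threshold $t$, the *pair graph* $\Lambda_v(t)$ has as *nodes* the edges $e\in\delta(v)$ with $c_e\le t$. Two nodes $e,f$ are joined by a *link* if $w_{ef}\le t$. Given the edge costs, the pair graphs are independent binomial random graphs.

## 4 Lower bounds

### 4.1 A dual solution for the relaxations

**Proposition 1.** *Let $2\le k\le n^{o(1)}$, $\lambda=n^{1/\gamma+o(1)}$ and $m\ge0$. Put $\tau=6\lambda^{-1}\log n$, $p=\Pr(c_e\le\tau)$ and $p'=\Pr(w_{ef}\le\tau)$. Suppose that, for a constant $\rho<1$,*

$$2npp'\le k/100,\qquad nL_c(\lambda)L_w(\lambda)\mathrm e^{\lambda m}\le\rho.\tag{5}$$

*Add to $F_{xy}$ the inequalities (3) in which $g$ is a node of degree less than $k$ in some $\Lambda_v(\tau)$ and $S$ is its neighbourhood. Whp the resulting bound, and hence $z(F_k)$, is at least $nm-n^{1-\zeta}s$, for a constant $\zeta>0$.*

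We prove this through three lemmas. Note that $p=n^{\vartheta-1+o(1)}$ and $p'=n^{-\vartheta+o(1)}$. By (5) and (T1), $\mathrm e^{\lambda m}=n^{o(1)}$.

Write $\Lambda_v=\Lambda_v(\tau)$ and $d=2np$. A node is *heavy* if its degree in $\Lambda_v$ is at least $k$, and *light* otherwise. A subgraph of $\Lambda_v$ is *marked* if it is connected and has at most six light nodes. A node is

- *special at $v$* if it lies on a marked cycle;
- *tangled at $v$* if it lies in a marked subgraph with more links than nodes.

If $\Lambda_v$ has more than $d$ nodes, we declare none of them special or tangled. Whp this happens for no $v$.

**Lemma 1.** *Condition on all costs except those of the pairs in $\delta(v)$. A given node of $\Lambda_v$ is special with probability at most $n^{-\vartheta+o(1)}$, and tangled with probability at most $n^{-2\vartheta+o(1)}$.*

*Proof.* Put $\Delta=dp'\le k/100$. For $i\in\{0,1\}$, consider connected subgraphs through the given node with $r$ nodes and $r+i$ links. Each consists of a spanning tree and $i+1$ further links. Their expected number is thus at most

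$$\frac{d^{r-1}}{(r-1)!}\,r^{r-2}\,r^4\,(p')^{r+i}\le \mathrm e^r r^4\Delta^{r-1}(p')^{i+1}.$$

The terms with $r\le12$ sum to at most $n^{o(1)}(p')^{i+1}$.

If $r>12$ and the subgraph is marked, at least $r/2$ of its nodes are heavy. Then at least $kr/4-r-1$ links outside the subgraph touch its nodes. The number of such links is binomial with mean at most $r\Delta$. By the exponential Markov inequality, this event has probability at most

$$\exp\big((\mathrm e-1)r\Delta-kr/4+r+1\big)\le \mathrm e^{r+1-kr/8}.$$

Since $\mathrm e^2\Delta\mathrm e^{-k/8}<1/4$, the marked subgraphs with $r>12$ contribute $O((p')^{i+1})$. The cases $i=0$ and $i=1$ give the two claims. $\square$

We now define the multipliers. Put $D=\frac32\vartheta\lambda^{-1}\log n$. A *route* from $(v_0,v_1)$ is a sequence $v_0,\dots,v_{j+1}$ of distinct vertices, with $j\ge0$. Writing $e_i=v_iv_{i+1}$, its *gain* is

$$\sum_{i=1}^{j}\big(m-c_{e_i}-w_{e_{i-1}e_i}\big)+\frac D2\,\mathbf 1[e_j\text{ is special at }v_{j+1}].$$

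Let $h(v_0,v_1)\ge0$ be the largest gain of such a route. For $e=uv$, set

$$\pi^v_e=\tfrac12\big(D+m-c_e+h(v,u)-h(u,v)\big),\qquad\text{so that}\qquad c_e+\pi_e^u+\pi_e^v=D+m.\tag{6}$$

A node $e$ of $\Lambda_v$ is *bad at $v$* if one of the following holds:

1. $\pi_e^v>D$;
2. $e$ is special at $v$ and $\pi^v_e>D/3$;
3. some link $\{e,f\}$ of $\Lambda_v$ has $\pi_e^v+\pi_f^v-D>w_{ef}$;
4. $e$ is tangled at $v$.

**Lemma 2.** *There is a constant $\zeta>0$ such that whp at most $n^{1-2\zeta}$ pairs $(v,e)$ are bad, and $\pi_e^v\le(\tau-c_e)/2$ for all $v$ and $e\in\delta(v)$.*

*Proof.* To estimate $\mathbb E\,\mathrm e^{\lambda\cdot\text{gain}}$ for a route, first integrate over the pairs at its last vertex. They affect only the last term of the gain. By Lemma 1, that term contributes a factor of at most $1+n^{3\vartheta/4}n^{-\vartheta+o(1)}\le2$. Summing over routes and using (5),

$$\mathbb E\big[\mathrm e^{\lambda h(v,u)}\mid c_{uv}\big]\le2\sum_{j\ge0}\rho^j=O(1).\tag{7}$$

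So whp all values of $h$ are at most $3\lambda^{-1}\log n$. As $\lambda m=o(\log n)$, this gives $D+m+h\le\tau$, which proves the second claim.

For the first claim, we bound the expected number of bad pairs of each kind. Let $e=uv$, and recall that $n^2p=n^{1+\vartheta+o(1)}$.

*Kind 1.* Here $h(v,u)>D-m$. By (7), the expected number is $O(n^2p\,\mathrm e^{-\lambda(D-m)})=n^{1-\vartheta/2+o(1)}$.

*Kind 2.* Since $e$ is special at $v$, we have $h(u,v)\ge D/2$. Hence $h(v,u)>D/6-m$. The value $h(v,u)$ does not depend on the pairs at $v$. By Lemma 1 and (7), the expected number is at most $n^2p\cdot n^{-\vartheta}\cdot n^{-\vartheta/4+o(1)}=n^{1-\vartheta/4+o(1)}$.

*Kind 3.* Let $f=vu'$. Suppose that a best route from $(v,u')$ avoids $u$, and that a best route from $(v,u)$ avoids $u'$. Prefixing these routes by $u$ and $u'$ gives

$$h(u,v)\ge m-c_f-w_{ef}+h(v,u'),\qquad h(u',v)\ge m-c_e-w_{ef}+h(v,u).$$

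Adding the two inequalities yields $\pi^v_e+\pi^v_f-D\le w_{ef}$.

Up to symmetry, a violation therefore requires a route from $(v,u')$ that passes through $u$ and has nonnegative gain. Given $c_e,c_f,w_{ef}$, this has probability at most

$$2\sum_{j\ge1}jn^{j-1}(\rho/n)^j=O(1/n).$$

The expected number is $O(n^3p^2p'/n)=n^{\vartheta+o(1)}$.

*Kind 4.* By Lemma 1, the expected number is at most $n^{1-\vartheta+o(1)}$.

Markov's inequality completes the proof. $\square$

Let $N_v$ be the set of nodes of $\Lambda_v$ that are not bad and have $\pi_e^v>0$.

**Lemma 3.** *If $\Lambda_v$ has at most $d$ nodes, the constraints in Proposition 1 imply*

$$\sum_{\{e,f\}\subseteq\delta(v)}w_{ef}y_{ef}\ \ge\ \sum_{e\in N_v}\pi^v_ex_e-D.\tag{8}$$

*Proof.* For $e\in N_v$, put $a_e=\pi_e^v/D\in(0,1]$. Call a node of $N_v$ *hard* if it is heavy or lies on a triangle of $\Lambda_v$. Call the other nodes of $N_v$ *soft*.

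Let $Q$ be a component of the graph induced by the hard nodes. We claim that at most one triangle of $\Lambda_v$ meets $Q$. Otherwise, take a shortest path in $Q$ that joins two distinct triangles, possibly a single node. Its inner nodes lie on no triangle, so they are heavy. The path and the two triangles form a marked subgraph with more links than nodes. Then $Q$ contains a tangled node, a contradiction.

Thus $Q$ has at most three light nodes and is itself marked. Having no tangled node, it has at most one cycle. The nodes of that cycle are special, so they satisfy $a_e\le1/3$.

We construct a random set $J\subseteq N_v$ that contains all soft nodes and satisfies

$$\Pr(e\in J)=a_e,\qquad \Pr(e,f\in J)=\max\{0,a_e+a_f-1\}$$

for hard nodes $e$ and for links $\{e,f\}$ between hard nodes. In a component with a cycle, properly colour the cycle with three colours and pick a colour uniformly. Keep each node $e$ of that colour with probability $3a_e$. In a component without a cycle, keep a fixed root $e$ with probability $a_e$. In both cases, extend outward along the remaining tree links, using the prescribed joint law on each link.

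Average (1) over $J$. For each soft node $g$, with neighbourhood $S_g$ in $\Lambda_v$, add $1-a_g$ times inequality (3). This is allowed because $g$ is light. We obtain

$$\sum_{e\in N_v}a_ex_e-\sum_{\{e,f\}\subseteq\delta(v)} b_{ef}y_{ef}\le1,$$

where

$$b_{ef}=\Pr(e,f\in J)-\mathbf 1[\{e,f\}\text{ is a link}]\sum_{g\in\{e,f\}\text{ soft}}(1-a_g)+\sum_{g\text{ soft}:\ e,f\in S_g}(1-a_g).$$

Since $y\ge0$, it remains to check that $Db_{ef}\le w_{ef}$.

Suppose first that $\{e,f\}$ is a link. The last sum is empty, because soft nodes lie on no triangle. If $e$ or $f$ is outside $N_v$, then $b_{ef}\le0$. Otherwise $b_{ef}\le\max\{0,a_e+a_f-1\}$, whether none, one or both of them are soft. This is at most $w_{ef}/D$, as $e$ is not bad.

Now suppose that $\{e,f\}$ is not a link. If $e$ or $f$ is not a node, then $b_{ef}=0$. Otherwise $w_{ef}>\tau\ge3D$. Three soft common neighbours would form a $K_{2,3}$ with $e$ and $f$, and would be tangled. Hence $b_{ef}\le3$. $\square$

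*Proof of Proposition 1.* Sum (8) over $v$. By Lemma 2, an edge of $\delta(v)\setminus N_v$ either has $\pi^v_e\le0$, or is bad and has $\pi^v_e\le\tau$. Using $x_e\le1$, $\sum_ex_e=n-1$ and (6), the cost of any feasible point is at least

$$(n-1)(D+m)-nD-\tau n^{1-2\zeta}\ \ge\ nm-n^{1-\zeta}s.\qquad\square$$

### 4.2 The integer optimum

**Proposition 2.** *For fixed $\varepsilon>0$, whp $\mathrm{OPT}\ge(1-\varepsilon)\mathrm e^{1/\gamma}n\mu$.*

*Proof.* Take $\lambda=\gamma/(\mathrm e^{1/\gamma}\mu)$ and $\varphi=L_w(\lambda)$. By (T1), $nL_c(\lambda)\varphi\to\mathrm e^{1-\gamma}$.

There are $(n-2)!/\prod_v j_v!$ trees with degrees $j_v+1$, where $\sum_v j_v=n-2$. Each has $n-2+\sum_v\binom{j_v}2$ adjacent pairs. With $\xi=\varphi^{-1/2}\to\infty$,

$$\sum_{(j_v)}\prod_v\frac{\varphi^{\binom{j_v}2}}{j_v!}\le\xi^{2-n}\Big(\sum_{j\ge0}\frac{\xi^j\varphi^{\binom j2}}{j!}\Big)^n\le\xi^{2-n}(\xi+2)^n=\mathrm e^{o(n)}.$$

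Therefore

$$\mathbb E\sum_T\mathrm e^{-\lambda\,\mathrm{cost}(T)}\le(n-2)!\,L_c(\lambda)^{n-1}\varphi^{n-2}\mathrm e^{o(n)}=\mathrm e^{-\gamma n+o(n)}.$$

By Markov's inequality, the claim fails with probability at most $\mathrm e^{-\varepsilon\gamma n+o(n)}$. $\square$

## 5 Upper bounds

### 5.1 Spanning trees and star solutions

Put $\kappa_1=\mathrm e$, and $\kappa_M=(\mathrm e(M+1))^{1/M}$ for $M\ge2$. Note that $\kappa_M\to1$.

**Proposition 3.** *Fix an integer $M\ge1$ and $\nu>\kappa_M^{1/\gamma}$. Whp, $F^{STAR}$ has a solution of cost at most $\nu n\mu$ whose probabilities are multiples of $1/M$. For $M=1$, this solution is a spanning tree.*

Give each vertex $M$ *slots* of two points each, and put $N=nM$. A *pairing* is a perfect matching of the $2N$ points. It defines a $2M$-regular multigraph on $V$, and we call it *simple* if that graph is simple. In a simple pairing, the two edges of a slot form a *transition*. Following transitions splits the edges into closed trails.

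**Lemma 4.** *For $M,\nu$ as above, whp there is a simple pairing whose graph contains $M$ edge-disjoint spanning forests with two properties. Each forest has $O(n^{1-\vartheta})$ components. The forest edges, together with the transitions made of two forest edges, cost at most $N\nu\mu$.*

*Proof.* Fix $\kappa\in(\kappa_M,\nu^\gamma)$ and a large integer $R$.

*Blocks.* Write each closed trail of a simple pairing as $e_1,\dots,e_L$, by a fixed rule. For $i<L$, *step* $i$ consists of the edge $e_i$ and the transition $\{e_i,e_{i+1}\}$. Starting from step 1, form as many *blocks* of $R$ consecutive steps as possible. At most $R$ edges of the trail, including $e_L$, lie in no block.

A block is *cheap* if its $2R$ costs sum to at most $R\nu\mu$. By (T1), this has probability

$$q\sim\Big(\frac{\nu^\gamma}{n}\Big)^R\frac{(\gamma R/\mathrm e)^{\gamma R}}{\Gamma(\gamma R+1)}.$$

By Stirling's formula, we can fix $R$ so that $q\ge(\kappa/n)^R$. For a simple pairing $\Phi$, let $W_\Phi$ be the indicator that all its blocks are cheap, divided by the probability of that event.

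*Overlaps.* Fix a simple pairing $\Psi$. For another simple pairing $\Phi$, a *segment* is a maximal run $e_i,\dots,e_{i'}$ in a written trail of $\Psi$ whose edges and inner transitions all belong to $\Phi$. Suppose there are $t$ segments, with $j=j(\Phi,\Psi)$ edges in total. Then $j$ is the number of common edges, and the segments contain $j-t$ transitions.

Condition on the costs of the edges and transitions of $\Phi$. The conditional mean of $W_\Psi$ is a product over the blocks of $\Psi$, with the following factors.

- A block meeting no segment contributes $1$.
- A block inside a segment contributes at most $1/q\le\kappa^{-R}s^{-\gamma R}$.
- Any other block, sharing $i$ edges and $i'$ transitions with $\Phi$, contributes at most $Cs^{-\alpha i-\beta i'}$. Indeed, each of its unshared costs must be at most $R\nu\mu$.

Each segment meets at most two blocks of the last kind, and all but at most $3R$ of its edges lie in blocks of the second kind. Since $\mathbb EW_\Phi=1$ and $s^{-\gamma}=n$,

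$$\mathbb E[W_\Phi W_\Psi]\le(Cs^\beta)^t(n/\kappa)^j.\tag{9}$$

Next, we bound the probability that a uniform simple pairing contains $t$ given disjoint runs of $\Psi$, with $j$ edges in total. Let $i_v$ be the number of their inner transitions at $v$, and let $(M)_i$ denote a falling factorial. The ends of the $j$ edges can be assigned to points in at most $(2M)^{2t}\,2^j\prod_v(M)_{i_v}$ ways. In an unrestricted pairing, each assignment occurs with probability at most

$$\prod_{i<j}\frac1{2N-2i-1}\le\frac{2\sqrt N}{2^j(N)_j},$$

since $\prod_{i=1}^N(1-\frac1{2i})\ge1/(2\sqrt N)$.

We claim that $\prod_v(M)_{i_v}/(N)_j\le(\kappa_M/n)^j$. For $M=1$, this follows from $(n)_j\ge(n/\mathrm e)^j$. For $M\ge2$, the numerator is at most the product of the $j$ largest entries in a list of $n$ copies of $1,\dots,M$. Hence

$$\frac{\prod_v(M)_{i_v}}{(N)_j}\le\prod_{i<j}\frac{\lceil (N-i)/n\rceil}{N-i}\le n^{-j}\prod_{i<j}\Big(1+\frac n{N-i}\Big)\le n^{-j}\binom{N+n}{n}^{j/N}\le\Big(\frac{\kappa_M}n\Big)^j.$$

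The third inequality holds because the factors increase with $i$. By (T3), the runs are present with probability at most $C\sqrt n\,(2M)^{2t}(\kappa_M/n)^j$.

Fix $\theta>1$ with $\theta\kappa_M<\kappa$. A family of runs is determined by their first edges and lengths. Averaging (9) over uniform simple $\Phi$ gives

$$\operatorname*{avg}_\Phi\ \theta^{j(\Phi,\Psi)}\,\mathbb E[W_\Phi W_\Psi]\le C\sqrt n\sum_{t\ge0}\frac1{t!}\Big(CNs^\beta\sum_{i\ge1}(\theta\kappa_M/\kappa)^i\Big)^t\le\exp(Cn^{1-\vartheta}).\tag{10}$$

*Planting.* This step follows [13]. Let $\omega$ be the cost vector, and let $\Phi$ be an independent uniform simple pairing. Obtain $\omega'$ by resampling the blocks of $\Phi$, conditioned on being cheap. Then draw $\Psi$ with probability proportional to $W_\Psi(\omega')$. By Bayes' rule, $(\Psi,\omega')$ has the law of $(\Phi,\omega')$. So $\Psi$ is uniform, and its blocks are cheap under $\omega'$.

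Let $Z=\operatorname{avg}_\Phi W_\Phi$. This is the density of $\omega'$ with respect to the law of $\omega$, so $\Pr(Z(\omega')\le1/n)\le1/n$. The triple $(\Phi,\Psi,\omega')$ has density $W_\Phi W_\Psi/Z$ with respect to two independent uniform simple pairings and an independent cost vector. By (10),

$$\Pr\big(j(\Phi,\Psi)>j_0\big)\le1/n+n\,\theta^{-j_0}\exp(Cn^{1-\vartheta}).$$

Thus $j(\Phi,\Psi)=O(n^{1-\vartheta})$ whp.

An unrestricted pairing has $\sum_{i\le N}1/(2i-1)$ closed trails on average. By (T3), whp $\Psi$ has at most $\log^2n$ of them.

Delete from $\Psi$ the edges of $\Phi$ and the edges in no block. This removes $O(n^{1-\vartheta})$ edges. The remaining edges, and the transitions between them, lie in blocks of $\Psi$ and have equal costs under $\omega$ and $\omega'$. Their total cost is at most $N\nu\mu$.

If $M=1$, every cycle has lost an edge, and what remains is the required forest. If $M\ge2$, then by (T2) and (T3) whp $\Psi$ has $M$ edge-disjoint spanning trees. We take what remains of them. $\square$

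*Proof of Proposition 3.* Use (T5) with shares $1-\varepsilon,\varepsilon/M,\dots,\varepsilon/M$, indexed $0,\dots,M$. For small $\varepsilon$, Lemma 4 applied to copy 0 gives a pairing $\Psi$ and forests $T_1,\dots,T_M$, with cost at most $N\nu'\mu$ for a constant $\nu'<\nu$. Let $H_{v,i}$ be the set of forest edges in slot $i$ of $v$.

We complete $T_i$ to a tree using copy $i$. List its $r=O(n^{1-\vartheta})$ components by nonincreasing size. For $j=2,\dots,r$, choose a vertex $u$ in component $j$. A *candidate* is a vertex $v$ of an earlier component that is not adjacent to $u$ in $\Psi$ and is not an endpoint of an edge already added to $T_i$. The number of candidates is at least

$$(j-1)(n/r-2)-2M=\Omega(n^\vartheta).$$

Adding $uv$ to $H_{u,i}$ and $H_{v,i}$ incurs one edge cost and at most four pair costs. In copy $i$, these costs are unexamined and are disjoint for different candidates. They are all at most $1/\log n$ with probability at least $(\log n)^{-C}$. So whp every step finds such a candidate, and we add $uv$ to $T_i$, $H_{u,i}$ and $H_{v,i}$. The total added cost is $O(n^{1-\vartheta}/\log n)$, which is $o(ns)$ because $\beta\ge1$.

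Let $x$ be the average of the incidence vectors of the $M$ trees. At each $v$, choose one of $H_{v,1},\dots,H_{v,M}$ uniformly. Every $e\in\delta(v)$ belongs to as many of these stars as trees. The solution is therefore feasible, and it costs at most $(\nu'+o(1))n\mu$. $\square$

### 5.2 Cheap points that satisfy all small cuts

**Proposition 4.** *Under the assumptions of Theorem 1, whp $z(F_k^+)=O(\eta\log(2/\eta)\,ns)$.*

By Proposition 3, whp $z(F_k^+)\le\mathrm{OPT}=O(ns)$. We may therefore assume that $\eta$ is below a small constant. Put

$$\ell=\Big\lfloor\frac{\vartheta\log n}{2(3+\gamma)\log(2/\eta)}\Big\rfloor .$$

Then $\ell\to\infty$ and $\ell=O(\log n)$. Call all constraints of $F_k^+$ other than $x\in X$ *local*. We construct two points that satisfy the local constraints and then mix them.

**Lemma 5.** *Whp there is a spanning forest of cost $O(\eta ns)$ whose components all have at least $\ell$ vertices.*

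*Proof.* Split the costs into two copies with equal shares. Call a path with $\ell$ edges *good* if all its edges and adjacent pairs cost at most $\eta s$ in the first copy. Let $p$ and $p'$ be the probabilities of this for one edge and for one pair.

Put $n_0=\lceil\eta^2n\rceil$ and $\sigma=n_0pp'=\Theta(\eta^{2+\gamma})$. As $\eta$ is small, $\eta^{3+\gamma}\le\sigma\le1$, and so $\sigma^\ell\ge n^{-\vartheta/2}$. The number $Y$ of good paths inside a fixed set of $n_0$ vertices satisfies

$$\mathbb EY\sim\frac{n_0\sigma^\ell}{2p'}\ge n^{1+\vartheta/2-o(1)}.$$

Condition on one path being good. Consider paths whose common edges with it form $i\ge1$ maximal subpaths, with $j$ edges in total. The subpaths, with their positions and directions in the new path, can be chosen in at most $(2\ell^3)^i$ ways. Each choice contributes at most

$$n_0^{\ell+1-j-i}\,p^{\ell-j}\,(p')^{\ell-1-j+i}=\sigma^{\ell-j}(p'/n_0)^{i-1}$$

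good paths in expectation. The total is at most $4\ell^3$.

By (T4), $\Pr(Y=0)=o(2^{-n})$. So whp every set of $n_0$ vertices contains a good path.

Remove vertex-disjoint good paths until fewer than $n_0$ vertices remain. These paths cost at most $2\eta ns$. The remaining set $U$ has at least $n_0-\ell-1\ge\ell$ vertices. Apply Proposition 3 with $M=1$ to the second copy on $U$. Whp it gives a tree on $U$ of cost $O(n_0^{1-1/\gamma})$, which is $O(\eta ns)$ because $\gamma\ge2$. $\square$

**Lemma 6.** *Whp there is a point $(\bar x,\bar y)$ of cost $O(k^{1/\gamma}ns)$ that satisfies the local constraints and has the following property. For every $U\subseteq V$ with $|U|\le n/2$, the edges leaving $U$ have $\bar x$-weight at least $4|U|$.*

*Proof.* Put $t=C_0k^{1/\gamma}s$, $d=n\Pr(c_e\le t)=n^{\vartheta+o(1)}$ and $p'=\Pr(w_{ef}\le t)$. Choose the constant $C_0$ so that $40000k\le dp'=O(k)$.

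By Chernoff bounds, whp the graph of edges with $c_e\le t$ has maximum degree at most $2d$. Also, whp at least $d|U|/4$ of its edges leave each set $U$ with $|U|\le n/2$. For the latter claim, the failure probability for one set is at most $\mathrm e^{-d|U|/16}$, which permits a union bound.

Fix such edge costs. A set of $j\ge d/16$ nodes of $\Lambda_v(t)$ spans at least $1000kj$ links in expectation. It spans fewer than $kj$ with probability at most $\mathrm e^{-125kj}\le\mathrm e^{-15d}$. There are at most $n2^{2d}$ such sets over all $v$, so whp each spans at least $kj$ links. Whp each $\Lambda_v(t)$ also has $O(kd)$ links.

Set

$$\bar x_e=\frac{16}d\ \text{ if }c_e\le t,\qquad \bar y_{ef}=\frac{16}{kd}\ \text{ if }\{e,f\}\text{ is a link of some }\Lambda_v(t),$$

and let all other entries be zero. The cost is $O(nt)$, and the edges leaving $U$ have the required weight.

Inequality (2) holds because $k\ge2$. For (1), we may assume that $S$ consists of nodes of $\Lambda_v(t)$. If $|S|<d/16$, then $\bar x(S)\le1$. Otherwise $\bar y(S)\ge\bar x(S)$.

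Finally, let $S\subseteq\delta(v)$ have at most $k$ edges. Give each pair $\{e,f\}\subseteq S$ the weight $\bar y_{ef}$. Give each singleton $\{e\}\subseteq S$ the weight $\bar x_e-\sum_{f\in S\setminus\{e\}}\bar y_{ef}\ge0$. These weights sum to at most $16k/d\le1$, and we put the remainder on the empty star. This distribution reproduces $(\bar x,\bar y)$ on $S$, so all projection cuts on $S$ hold. $\square$

*Proof of Proposition 4.* Let $(x^P,y^P)$ be the incidence vector of the forest $P$ in Lemma 5. It satisfies the local constraints, and hence so does

$$(x',y')=(1-1/\ell)(x^P,y^P)+(1/\ell)(\bar x,\bar y).$$

This point costs $O(\eta ns+k^{1/\gamma}ns/\ell)=O(\eta\log(2/\eta)\,ns)$.

Take a partition of $V$ into $r\ge2$ parts. Let $n'$ be the number of vertices outside a largest part. Let $j$ be the number of components of $P$ after each part is contracted. Then at least $r-j$ edges of $P$ cross the partition. Moreover, $n'\ge r-j$ and $n'\ge\ell(j-1)$.

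Summing the bound of Lemma 6 over the parts other than the largest, the crossing $\bar x$-weight is at least $2n'$. The crossing $x'$-weight is therefore at least

$$(1-1/\ell)(r-j)+\frac{(r-j)+\ell(j-1)}{\ell}=r-1.$$

By (T2), some $x\in X$ satisfies $x\le x'$. Write $x_e=a_ex'_e$ with $a_e\in[0,1]$, and put $y_{ef}=a_ea_fy'_{ef}$. This does not increase the cost, and it preserves (2).

To check the other local constraints, retain each edge $e$ independently with probability $a_e$. Averaging (1) for $(x',y')$ over the retained part of $S$ gives (1) for $(x,y)$. If a random star represents $(x',y')$ on a set of at most $k$ edges, then its retained part represents $(x,y)$ there. Thus $(x,y)\in F_k^+$. $\square$

## 6 Proofs of the main results

*Proof of Theorem 1.* The upper bound follows from Proposition 4 and $z(F_k)\le z(F_k^+)$.

For the lower bound, take $\lambda=C_1/(\eta s)$ and $m=\lambda^{-1}\log(2/\eta)$ in Proposition 1. Then $\tau=6k^{1/\gamma}s/C_1$, and

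$$2npp'\sim2AB(6/C_1)^\gamma k,\qquad nL_c(\lambda)L_w(\lambda)\mathrm e^{\lambda m}\sim2KC_1^{-\gamma}\eta^{\gamma-1}.$$

So (5) holds for a large constant $C_1$. Since $\eta\ge1/\log n$, whp

$$z(F_k)\ge(1-o(1))\,C_1^{-1}\eta\log(2/\eta)\,ns.\qquad\square$$

*Proof of Theorem 2.* Proposition 2 and Proposition 3 with $M=1$ give the value of OPT. Taking $M$ arbitrarily large in Proposition 3 gives $z(F^{STAR})\le(1+o(1))n\mu$ whp.

Now apply Proposition 1 with $\lambda=\gamma/\mu$, $m=(1-\varepsilon)\mu$ and $k=\lceil C\log^\gamma n\rceil$, for fixed $\varepsilon\in(0,1)$. Its threshold $\tau$ and its added inequalities are those of the theorem. We have $npp'=O(\log^\gamma n)$ and $nL_c(\lambda)L_w(\lambda)\mathrm e^{\lambda m}\to\mathrm e^{-\varepsilon\gamma}$. Hence (5) holds for a constant $C$ independent of $\varepsilon$.

The strengthened formulation therefore has value at least $(1-\varepsilon-o(1))n\mu$ whp. Its value is at most $z(F^{STAR})$, and $\varepsilon$ is arbitrary. $\square$

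Corollary 1 follows by dividing the estimates in the two theorems.

## 7 Conclusions

Under the random model (4), the formulations $F_{xy}$ and $F_{xy}^+$ retain only a $\Theta(\log\log n/\log n)$ fraction of the star bound. Projection cuts on order $\log^\gamma n$ edges are necessary to retain a constant fraction. At that size, one explicit family recovers the whole bound asymptotically. These additional inequalities can be listed directly from the costs, so they need no separation routine.

The results do not conflict with the experiments in [15]. Those compare the bounds for integer costs and $n\le50$, and $\log\log n/\log n$ decays very slowly. We have not determined the leading constant in Theorem 1, nor the order of the bound obtained in [15] by combining (1) with reformulation-linearization constraints. The size at which inequalities (3) start to pay off in a branch-and-cut code also remains to be tested.

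## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. 49th FOCS* (2008), 793–802.

[2] D. Aldous. On the critical value for "percolation" of minimum-weight trees in the mean-field distance model. *Combin. Probab. Comput.* 7 (1998).

[3] A. Assad and W. Xu. The quadratic minimum spanning tree problem. *Naval Res. Logist.* 39 (1992), 399–417.

[4] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

[5] A. Ćustić, R. Zhang and A. P. Punnen. The quadratic minimum spanning tree problem and its variations. arXiv:1603.04451.

[6] F. de Meijer, M. Siebenhofer, R. Sotirov and A. Wiegele. Spanning and splitting: integer semidefinite programming for the quadratic minimum spanning tree problem. arXiv:2410.04997.

[7] A. Dudek and A. Frieze. Tight Hamilton cycles in random uniform hypergraphs. *Random Structures Algorithms* 42 (2013).

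[8] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid. On linear programs with random costs. *Math. Program.* 35 (1986).

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[10] A. M. Frieze. On the value of a random minimum spanning tree problem. *Discrete Appl. Math.* 10 (1985).

[11] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[12] C. Mathieu and D. B. Wilson. The min mean-weight cycle in a random network. arXiv:1201.3955.

[13] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.

[14] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.* 45 (1989), 139–172.

[15] D. L. Pereira and A. S. da Cunha. Polyhedral results, branch-and-cut and Lagrangian relaxation algorithms for the adjacent only quadratic minimum spanning tree problem. Manuscript submitted to *Networks*, December 2015.

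[16] D. L. Pereira, M. Gendreau and A. S. da Cunha. Branch-and-cut and branch-and-cut-and-price algorithms for the adjacent only quadratic minimum spanning tree problem. *Networks* 65 (2015), 367–379.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[18] R. Sotirov and Z. Verchére. The quadratic minimum spanning tree problem: lower bounds via extended formulations. arXiv:2102.10647.

[19] P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.
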